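\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\Ls}{\mathcal L^*}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cdl}{\mathsf{CDL}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\eps}{\varepsilon}

\title{The Oracle Complexity of Calibration Decision Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration decision loss $\cdl_\K$ of a predictor is the largest reduction in a bounded proper loss that a post-processing from the class $\K$ can achieve. For binary labels, Gopalan, Stavropoulos, Talwar and Tankala reduce testing $\cdl_\K$ to agnostic learning. They distinguish $\cdl_\K\le\beta$ from $\cdl_\K>\alpha$ with $\tilde O(1/(\alpha-\beta))$ calls to the learner, and their characterization by weighted calibration needs only one call when $\beta\ll\alpha^2$. They leave the multiclass setting open.

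We determine how far reductions of this kind can be pushed:
\begin{itemize}
\item {\bf Two labels.} For all $0<\beta<\alpha\le 1/200$, the optimal number of calls is
\[
\Theta\Bigl(1+\frac{\beta}{\alpha\sqrt{\alpha-\beta}}\Bigr).
\]
Thus additive accuracy $\eps$ costs $\Theta(\eps^{-1/2})$ calls. A constant number of calls improves the quadratic gap to $\beta\approx\alpha^{3/2}$, and no further.

\item {\bf Three or more labels.} There is no efficient reduction. For each fixed number $k\ge3$ of labels, distinguishing $\cdl_\K\le\alpha/2$ from $\cdl_\K>\alpha$ on a given distribution takes $\exp(\Theta(\alpha^{-(k-1)/2}))$ calls, for classes of histogram-binning post-processings. Trying every loss in a net of all proper losses is optimal, up to the constant in the exponent.
\end{itemize}
Both lower bounds apply to adaptive, randomized testers that know the data distribution exactly, and whose oracle minimizes any empirical loss over $\K$ to any precision.
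\end{abstract}

\section{Introduction}

Suppose that a forecaster announces a probability $p$ for an outcome $y\in\{0,1\}$, and let $J$ be the joint distribution of $(p,y)$. A user who acts on the forecast incurs some proper loss $\ell(p,y)$. If the forecaster is calibrated, meaning that $\E[y|p]=p$, then no user benefits from first replacing $p$ with another value $\kappa(p)$. Building on \cite{KLST23}, Hu and Wu \cite{HW24} proposed the largest such benefit as a measure of miscalibration.

Their measure cannot be estimated from samples. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT25} therefore limit $\kappa$ to a class $\K$, and study
\[
\cdl_\K(J)=\sup_{\ell\in\Ls}\ \sup_{\kappa\in\K}\ \E\bigl[\ell(p,y)-\ell(\kappa(p),y)\bigr],
\]
where $\Ls$ is the set of bounded proper losses. The inner supremum is a routine task: fit a recalibration map to a given loss. The outer supremum ranges over an infinite-dimensional family. This paper is about the cost of the outer supremum, counted in the number of times we must fit a model from $\K$.

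\subsection{Testing From Loss Minimization}

An $(\alpha,\beta)$-tester decides whether $\cdl_\K(J)\le\beta$ or $\cdl_\K(J)>\alpha$. For classes $\K$ that satisfy a mild invariance condition, \cite{GSTT25} offers two ways to build a tester from a proper agnostic learner for the thresholds of $\K$.
\begin{enumerate}
\item {\bf Many calls, any gap.} Binary proper losses are mixtures of a one-parameter family of V-shaped losses. Discretizing the parameter gives a tester with $\tilde O(1/(\alpha-\beta))$ calls \cite[Theorem 6.1]{GSTT25}. Gibbs and Tibshirani \cite{GT25} use a similar grid of fitted models for omniprediction.
\item {\bf One call, quadratic gap.} A certain weighted calibration error $\mathsf{CE}$, which a single call computes, satisfies $\mathsf{CE}^2\lesssim\cdl_\K\lesssim\mathsf{CE}$ \cite[Theorem 5.2]{GSTT25}. This gives a tester when $\beta$ is a small multiple of $\alpha^2$. Both inequalities are tight for this statistic.
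\end{enumerate}

\subsection{Lower Bounds for Calibration}

The lower bounds closest to this problem concern samples. For binary labels, \cite{GSTT25} ties the sample complexity of testing to a VC dimension, and \cite{BHNU26} bounds the estimation error of measures that control swap regret. For $k$ labels, several notions of calibration need $\exp(\Omega(k))$ samples to audit \cite{GHR24}, and omniprediction for all proper losses is statistically impossible once $k\ge3$ \cite{ROK26}. There is also an oracle lower bound for a different reduction, from online multicalibration to calibration \cite{CLNR26}. None of these results limits a tester that already knows $J$. We know of no earlier superconstant lower bound on the number of calls needed to test $\cdl_\K$.

\paragraph{Our work:} We address three questions about the reductions of \cite{GSTT25}.
\begin{enumerate}
\item {\bf Additive accuracy.} Does accuracy $\eps$ require $1/\eps$ calls? We show that the answer is $\Theta(\eps^{-1/2})$, already for classes of constant VC dimension.
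\item {\bf The quadratic gap.} Is it forced on every tester with few calls? It is not: the optimal exponent is $3/2$. We find the entire tradeoff between the gap and the number of calls.
\item {\bf More labels.} Does testing reduce to loss minimization beyond the binary case? We show that with three labels, a constant-factor test at scale $\alpha$ already needs $2^{\Omega(1/\alpha)}$ calls.
\end{enumerate}

\section{Overview of Our Results}

This section sets up the oracle model, states the two main theorems, and explains the ideas in their proofs.

\subsection{Definitions}

\paragraph{Losses and post-processings.} A loss is \emph{proper} if, whenever $y$ has mean $q$, the prediction $q$ minimizes the expected loss. The set $\Ls$ consists of the proper losses with $|\ell(p,y)-\ell(p,y')|\le1$ for all $p,y,y'$. We write $[t]_a^b$ for the point of $[a,b]$ nearest to $t$, and $t_+=\max\{t,0\}$.

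\begin{definition}[Valid Classes \cite{GSTT25}]
A class $\K$ of maps $[0,1]\to[0,1]$ is \emph{valid} if it contains the identity and, for all $\kappa\in\K$ and $s,t\in\R$, it contains $p\mapsto[\kappa([p+s]_0^1)+t]_0^1$. Its \emph{threshold class} is $\C=\{\one[\kappa\ge1/2]:\kappa\in\K\}$. The \emph{dimension} of $\K$ is the VC dimension of $\C$.
\end{definition}

\paragraph{Oracles.} A \emph{proper $\gamma$-agnostic learner} for $\C$ receives labeled examples and returns a member of $\C$. With probability at least $0.9$, its classification error is within $\gamma$ of the best in $\C$. Our binary testers use only such a learner. Our lower bounds allow a stronger oracle.

\begin{definition}[ERM Oracle]
A \emph{query} consists of a tolerance $\xi>0$ and an objective
\[
\Phi(\kappa)=f_1(\kappa(p_1))+\dots+f_M(\kappa(p_M)),
\]
where the integer $M$, the points $p_i$ and the bounded real functions $f_i$ are arbitrary. An \emph{ERM oracle} for $\K$ answers with a complete description of some $\kappa\in\K$ such that $\Phi(\kappa)\le\inf_\K\Phi+\xi$.
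\end{definition}

One query performs exact empirical risk minimization over $\C$, so it implements a proper agnostic learner whenever the dimension is finite. A query can also fit the squared loss, use a different loss at each point, or use points that never occur in the data.

\begin{definition}[Black-Box Tester]
A \emph{black-box $(\alpha,\beta)$-tester} for a collection of classes has access to $J$ and to an oracle for an unknown class $\K$ in the collection. For every $J$, every $\K$ and every legal oracle, with probability at least $2/3$, it must accept if $\cdl_\K(J)\le\beta$ and reject if $\cdl_\K(J)>\alpha$.
\end{definition}

Both testers of \cite{GSTT25} are black-box in this sense.

\subsection{Two Labels}

\begin{theorem}[Binary Oracle Complexity]\label{thm:binary}
Let $0<\beta<\alpha\le1/200$ and $\eps=\alpha-\beta$.
\begin{enumerate}
\item For every $d$, valid classes of dimension at most $d$ have a black-box $(\alpha,\beta)$-tester that makes $O(1+\beta/(\alpha\sqrt\eps))$ non-adaptive calls to a proper $(\eps/20)$-agnostic learner. Apart from running the learner, it uses $\mathrm{poly}(d,1/\eps)$ samples and operations.
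\item For some $d=O(\frac\alpha\beta\log\frac{2\alpha}\beta)$, every black-box $(\alpha,\beta)$-tester for valid classes of dimension at most $d$ makes at least $\beta/(144\,\alpha\sqrt\eps)$ calls to an ERM oracle, even if it is given $J$ exactly.
\end{enumerate}
\end{theorem}

The number of calls is an integer, so the two bounds agree up to an absolute constant. The ends of the tradeoff deserve mention:
\begin{itemize}
\item When $\beta\ge\alpha/2$, the complexity is $\Theta(\eps^{-1/2})$, and the hard classes have dimension $O(1)$.
\item When $\beta\le\alpha/2$, the complexity is $\Theta(1+\beta/\alpha^{3/2})$. In particular, no statistic computed from $O(1)$ optimizations over $\K$ can characterize $\cdl_\K$ with an exponent below $3/2$.
\end{itemize}

\paragraph{Proof Sketch.} The best utility that $\K$ offers at decision threshold $v$ is a convex function of $v$. We compare it with a convex function that depends only on $J$. The classical $O(\eps^{-1/2})$ bound for interpolating convex functions (see \cite{Rot92}) then gives the additive tester. When $\alpha/\beta$ is large, we pool about $\alpha/\beta$ thresholds into each call. The analysis of pooling adapts a clipping argument from the proof of \cite[Theorem 5.2]{GSTT25}.

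For the lower bound, we plant one of $n\approx\eps^{-1/2}$ candidate post-processings in a harmless background class. Each candidate is profitable near its own threshold. The background contains \emph{crossovers}, which interleave $L\approx\alpha/\beta$ candidates at a fine scale. A crossover earns only the average profit of its parents, which is below $\beta$ at every threshold. Yet for any objective $\Phi$, some crossover is at least as good as the worst parent. Hence fewer than $L$ candidates can beat the background on any one query. This use of convexity resembles the hiding sets of Kaibel and Weltge \cite{KW15}.

Validity complicates the argument. It places every translate of a candidate in the class, so a tester might pack many shifted problems into one query. We therefore take crossovers of arbitrary translates. To keep these harmless and of low dimension, we support $J$ on a set that meets each of its nonzero translates in at most one point.

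\subsection{Three or More Labels}

With $k$ labels, predictions lie in the simplex $\Delta_k$. The definitions of $\Ls$, $\cdl_\K$ and the ERM oracle carry over unchanged. Validity is defined only for $k=2$, so we work with classes that have complete freedom over their output values.

\begin{definition}[Binning Classes]
Let $\mathcal H$ be a family of partitions of $\Delta_k$ into finitely many bins. Its \emph{binning class} consists of all maps $\Delta_k\to\Delta_k$ that are constant on the bins of some $h\in\mathcal H$.
\end{definition}

For $k=2$ and a given finitely supported $J$, our additive tester handles every binning class with $O(\eps^{-1/2})$ calls (Section~\ref{sec:additive}). One more label makes the cost exponential.

\begin{theorem}[Multiclass Oracle Complexity]\label{thm:multi}
For each $k\ge3$ there are constants $c_k,C_k>0$ such that the following holds for all $0<\beta<\alpha\le c_k$. Consider black-box $(\alpha,\beta)$-testers for binning classes that are given a finitely supported $J$ exactly.
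\begin{enumerate}
\item Some tester makes at most $\exp\bigl(C_k(\alpha-\beta)^{-(k-1)/2}\bigr)$ ERM calls.
\item Every tester makes at least $\frac16\exp\bigl(c_k(\beta/\alpha)^2\alpha^{-(k-1)/2}\bigr)$ ERM calls. This remains true if $\Ls$ is restricted to losses that are $1$-Lipschitz in the prediction.
\end{enumerate}
\end{theorem}

We record three consequences of the theorem and its proof:
\begin{itemize}
\item For any fixed ratio $\alpha/\beta>1$, the complexity is $\exp(\Theta(\alpha^{-(k-1)/2}))$.
\item The hard distribution has $O_k((\alpha/\beta)^2\alpha^{-(k-1)/2})$ atoms. For fixed $k$ it can be learned from polynomially many samples, so the obstacle differs from those in \cite{GHR24,ROK26}.
\item No short list of losses can play the role of the V-shaped losses, even approximately and even if the list depends on $J$. A list that captures $\cdl_\K(J)$ within $\eps$ for all binning classes yields a $(3\eps,\eps)$-tester with one call per loss. For some $J$, its length must therefore be $\exp(\Omega(\eps^{-(k-1)/2}))$.
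\end{itemize}
A qualitative obstruction to an exact basis was known: extremal convex functions are dense in two dimensions \cite{Joh74}, and \cite{KLST23} discusses barriers to a multiclass V-shaped decomposition. Theorem~\ref{thm:multi} is quantitative, and it covers all adaptive uses of the oracle.

\paragraph{Proof Sketch.} We place $n\approx\alpha^{-(k-1)/2}$ small simplices in $\Delta_k$, and index the candidates by sign vectors $s\in\{\pm1\}^n$. Each loss determines a vector $a\in\R^n$ such that candidate $s$ earns at most $\langle s,a\rangle/n$. The construction ensures that $a_i$ is large only if the gradients of the Bayes risk on the $i$th simplex fill a ball of radius proportional to $a_i$. This step is the argument behind Alexandrov's maximum principle (see \cite{Gut01}). The balls are disjoint, so comparing volumes bounds $\|a\|_{k-1}$.

For $k=2$ this is an $\ell_1$ bound, which lets a loss concentrate on one coordinate, as V-shaped losses do. For $k\ge3$ it implies an $\ell_2$ bound strong enough to make a crossover harmless whenever the signs of its parents nearly cancel. The candidates that beat the background on a query then lie in an exponentially small cap of the cube. This last step parallels oracle lower bounds for norm maximization \cite{BGK01}.

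\subsection*{Summary}

These results settle the cost of reducing binary $\cdl$ testing to learning, and show that an efficient reduction is special to two labels. They are black-box bounds, and do not constrain algorithms that use the structure of a particular class. Indeed, Theorem~\ref{thm:multi} says that an efficient multiclass tester must use such structure or substantially restrict the losses. We do not determine the multiclass complexity when $\alpha/\beta$ grows, and our multiclass upper bound counts only calls on a known distribution.

\section{Preliminaries}

Here we collect the facts about binary labels that Sections~\ref{sec:upper} and~\ref{sec:lower} rely on.

\begin{lemma}[Closure Properties]\label{lem:closure}
Let $\K$ be valid, with threshold class $\C$.
\begin{enumerate}
\item[(a)] For every $v\in(0,1]$, we have $\{\one[\kappa\ge v]:\kappa\in\K\}=\C$.
\item[(b)] $\C$ contains every \emph{ray} $p\mapsto\one[p\ge a]$ with $a\in\R$, including both constants.
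\item[(c)] If $c\in\C$ and $0\le a\le b\le1$, then $p\mapsto c([p]_a^b)$ belongs to $\C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), shift the output by $\pm(v-1/2)$. For (b), shift the output of the identity by $1/2-a$. For (c), shifting the input by $a$ and then by $-a$ turns $\kappa(p)$ into $\kappa(\max\{p,a\})$. The upper endpoint is handled in the same way.
\end{proof}

By \cite[Corollary 3.6]{GSTT25}, the supremum that defines $\cdl_\K$ may be restricted to the V-shaped losses $\ell_v(p,y)=(1-2\cdot\one[p\ge v])(y-v)$ with $v\in[0,1]$. The loss $\ell_0$ does not depend on $p$. For valid $\K$, Lemma~\ref{lem:closure} therefore gives
\begin{equation}\label{eq:gamma}
\cdl_\K(J)=2\sup_{v\in(0,1],\,c\in\C}\Gamma_v(c),\qquad
\Gamma_v(c)=\E\bigl[(c(p)-\one[p\ge v])(y-v)\bigr].
\end{equation}

\begin{lemma}[{Uniform Convergence \cite[Lemma 4.2]{GSTT25}}]\label{lem:uc}
Let $\K$ be valid of dimension $d$, and let $S$ be the empirical distribution of $O(d\log(2/\gamma)/\gamma^2)$ samples from $J$. Then $|\cdl_\K(S)-\cdl_\K(J)|\le\gamma$ with probability at least $0.9$.
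\end{lemma}

\paragraph{Calling the learner with a weight.} Given a weight $w(p,y)\in[-1,1]$, relabel each example with a bit of mean $(1+w(p,y))/2$. The classification error of $c$ becomes a constant minus $\E[c(p)w(p,y)]$. One call to a proper $\gamma$-agnostic learner thus returns a member of $\C$ that, with probability at least $0.9$, maximizes $\E[cw]$ to within $\gamma$.

\section{Testers With Few Calls}\label{sec:upper}

In this section we prove part 1 of Theorem~\ref{thm:binary}. Until the final step, $J$ is a known distribution whose predictions lie in a finite set $X$. Let $D=\sup_{v,c}\Gamma_v(c)$ be the supremum in \eqref{eq:gamma}.

\subsection{Additive Accuracy}\label{sec:additive}

\begin{lemma}\label{lem:additive}
For every integer $m\ge1$, at most $2m$ non-adaptive calls to a proper $\gamma$-agnostic learner produce a number $\hat D\le D$ such that $\hat D\ge D-m^{-2}-\gamma$ with probability at least $0.9$.
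\end{lemma}
\begin{proof}
Let $F(v)=\max_{c\in\C}\E[c(p)(y-v)]$ and $G(v)=\E[\one[p\ge v](y-v)]$, so that $D=\sup_{(0,1]}(F-G)$. The function $F$ is convex. Let $H$ be the supremum of all affine functions that have slope in $[-1,0]$ and lie below $G$ on $(0,1]$. Since $G$ is piecewise affine with at most $|X|+1$ pieces, $H$ is a convex piecewise linear function that we can compute in polynomial time without the learner.

For each $c\in\C$, the affine function $v\mapsto\E[c(p)(y-v)]-D$ takes part in this supremum, so $F-H\le D$. Together with $H\le G$ on $(0,1]$, this gives
\[
D=\max_{v\in[0,1]}\bigl(F(v)-H(v)\bigr).
\]

Take as knots the multiples of $1/m$ in $[0,1]$ and, for $j=1,\dots,m-1$, a minimizer of $H(v)+jv/m$ on $[0,1]$. Consecutive knots are at distance at most $1/m$, and between them the slope of $H$ varies by at most $1/m$. On such a segment, $H$ is within $m^{-2}$ of its chord, while $F$ lies below its own chord. Hence $F(v)-H(v)\ge D-m^{-2}$ at some knot.

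At each knot $v$, call the learner with weight $y-v$ to obtain $c_v\in\C$. Let $\hat D$ be the largest of the values $\E[c_v(p)(y-v)]-H(v)$. Then $\hat D\le D$ always. The lower bound needs only the call at the best knot to succeed.
\end{proof}

This proof uses no closure property of $\C$. A binary binning class satisfies Lemma~\ref{lem:closure}(a), and so has $\cdl_\K=2D_+$. The lemma therefore applies to binning classes too.

\subsection{Pooling Thresholds}

The quantity $\Gamma_v(c)$ is left-continuous in $v$, so we may restrict the supremum defining $D$ to $v\in(0,1)\setminus X$. Let $D_0\in[0,D]$ be the same supremum taken over rays $c$ only. We can compute $D_0$ without the learner. The next lemma bounds the profit that $\C$ can earn on a single interval.

\begin{lemma}[One Interval]\label{lem:interval}
For every $c\in\C$, every $t\in[0,1]$ and every interval $I\subseteq[0,t]$,
\[
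\E\bigl[c(p)\one[p\in I](y-t)\bigr]\le2D.
\]
\end{lemma}
\begin{proof}
The case $t=1$ is trivial, so let $t<1$. Split the set $\{x\in X\cap I:c(x)=1\}$ into $Y_1$, the points that precede every zero of $c$ in $X\cap I$, and $Y_2$, the remaining points. It suffices to show that $\E[\one[p\in Y_i](y-t)]\le D$ for each nonempty $Y_i$.

Let $b=\max Y_i$. For $i=1$, let $c'(p)=\one[p\ge\min Y_1]$. For $i=2$, let $c'(p)=c([p]_a^b)$, where $a$ is the first zero of $c$ in $X\cap I$. In both cases $c'\in\C$, and $c'(p)-\one[p>b]=\one[p\in Y_i]$ on $X$. Since $b\le t<1$,
\[
\E\bigl[\one[p\in Y_i](y-t)\bigr]\le\E\bigl[\one[p\in Y_i](y-b)\bigr]=\lim_{v\downarrow b}\Gamma_v(c')\le D.\qedhere
\]
\end{proof}

\begin{lemma}[Pooling]\label{lem:pool}
For integers $m,L\ge1$, at most $2\lceil2m/L\rceil$ non-adaptive calls to a proper $\gamma$-agnostic learner produce a number $\hat T\le5LD$ such that $\hat T\ge D/2-m^{-2}-\gamma$ with probability at least $0.9$.
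\end{lemma}
\begin{proof}
Cut $[0,1]$ at the multiples of $1/m$ and at the $j/m$-quantiles of $p$. This leaves at most $2m$ open gaps, each with length and probability at most $1/m$. Group the gaps into at most $\lceil2m/L\rceil$ runs of at most $L$ consecutive gaps. A \emph{block} $B$ is the set of endpoints of the gaps in one run, so $|B|\le L+1$.

Let $\lceil p\rceil_B$ and $\lfloor p\rfloor_B$ denote $p$ rounded up and down to $B$, and define
\begin{align*}
T^\uparrow&=\max_B\max_{c\in\C}\E\bigl[c(p)\,\one[p\le\max B]\,(y-\lceil p\rceil_B)\bigr],\\
T^\downarrow&=\max_B\max_{c\in\C}\E\bigl[(1-c(p))\,\one[p\ge\min B]\,(\lfloor p\rfloor_B-y)\bigr].
\end{align*}
Put $T=D_0+\max\{T^\uparrow,T^\downarrow\}$. Two calls per block give an estimate $\hat T\le T$ that is at least $T-\gamma$ with probability at least $0.9$. It remains to prove that $D/2-m^{-2}\le T\le5LD$.

Consider the reflection that sends $(p,y,v)$ to $(1-p,1-y,1-v)$ and $c$ to $1-c(1-\cdot)$. It preserves $\Gamma_v(c)$ for $v\notin X$, sends rays on the support to rays on the support, and preserves closure under clipping. It also exchanges $T^\uparrow$ and $T^\downarrow$. So each bound we prove for $T^\uparrow$ has a counterpart for $T^\downarrow$.

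\emph{Upper bound.} The map $p\mapsto\lceil p\rceil_B$ is constant on each of $|B|$ intervals that partition $[0,\max B]$, and Lemma~\ref{lem:interval} applies to each of them. Thus $T^\uparrow\le2(L+1)D$, and $T\le(2L+3)D\le5LD$.

\emph{Lower bound.} Fix $c\in\C$ and $v\in(0,1)\setminus X$, and write
\[
\Gamma_v(c)=\E\bigl[c(p)\one[p<v](y-v)\bigr]+\E\bigl[(1-c(p))\one[p>v](v-y)\bigr].
\]
By reflection, it suffices to bound the first term by $T^\uparrow+D_0+m^{-2}$. If $c$ has no zero in $X\cap[0,v)$, this term is $\Gamma_v(1)\le D_0$, and we are done because $T^\uparrow\ge0$. Otherwise let $z$ be the last such zero, and let $c'(p)=c([p]_0^z)$, which vanishes for $p\ge z$. The first term equals
\[
\E[c'(p)(y-v)]+\E\bigl[\one[z<p<v](y-v)\bigr]\le\E[c'(p)(y-v)]+D_0.
\]
Choose a gap whose closure contains $v$, and let $B$ be its block. A point $p<v$ outside this gap has $\lceil p\rceil_B\le v$. A point inside it has $\lceil p\rceil_B\le v+1/m$, and the gap has probability at most $1/m$. Therefore $\E[c'(p)(y-v)]\le T^\uparrow+m^{-2}$.
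\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}, Upper Bound]
We apply the lemmas to the empirical distribution $S$ from Lemma~\ref{lem:uc}, and run the learner on resamples of $S$. Each case below succeeds with probability at least $0.8$.

Suppose that $\beta\ge\alpha/50$. Take $S$ with accuracy $\eps/8$, and apply Lemma~\ref{lem:additive} with $m=\lceil4/\sqrt\eps\rceil$. Then $|2\hat D-\cdl_\K(J)|\le3\eps/8$, and we accept if $2\hat D\le\beta+\eps/2$. This takes $O(\eps^{-1/2})$ calls.

Suppose instead that $\beta<\alpha/50$. Let $\beta'=\max\{\beta,\alpha^{3/2}/50\}\le\alpha/50$, and take $S$ with accuracy $\beta'$. Then $D\le\beta'$ when we must accept, and $D>0.4\alpha$ when we must reject. Apply Lemma~\ref{lem:pool} with $m=\lceil\sqrt{20/\alpha}\rceil$ and $L=\lfloor\alpha/(50\beta')\rfloor$. The two situations give $\hat T\le\alpha/10$ and $\hat T>\alpha/10$, respectively. The number of calls is $O(1+m/L)=O(1+\beta/\alpha^{3/2})$.
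\end{proof}

\section{The Lower Bound for Two Labels}\label{sec:lower}

In this section we prove part 2 of Theorem~\ref{thm:binary}. We begin with a general lemma, which Section~\ref{sec:multi} will use as well.

\subsection{Hiding Candidates Behind Crossovers}

Let $\K_0$ be a nonempty background class. Let $(\G_j)$ be finitely many candidate families, and put $\K_j=\K_0\cup\G_j$. A query $\Phi$ \emph{exposes} $j$ if $\inf_{\G_j}\Phi<\inf_{\K_0}\Phi$.

\begin{definition}[Crossovers]
Given post-processings $(g_l)_{l\in\Z_L}$ and a map $\sigma$ from predictions to $\Z_L$, their \emph{crossovers} are the functions $b_i(p)=g_{i+\sigma(p)}(p)$ for $i\in\Z_L$. A tuple of indices $(j_l)_{l\in\Z_L}$ is \emph{hidden} if, for every choice of $g_l\in\G_{j_l}$, there is a $\sigma$ for which all $L$ crossovers lie in $\K_0$.
\end{definition}

\begin{lemma}[Hiding]\label{lem:hide}
\leavevmode
\begin{enumerate}
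\item[(a)] No query exposes every member of a hidden tuple.
\item[(b)] Suppose that $\cdl_{\K_0}(J)\le\beta$, that $\cdl_{\K_j}(J)>\alpha$ for every candidate $j$, and that each query exposes at most a fraction $\mu$ of the candidates. Then a black-box $(\alpha,\beta)$-tester for these classes makes at least $1/(3\mu)$ calls, even if it knows $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $\Phi$ exposes every $j_l$, and choose $g_l\in\G_{j_l}$ with $\Phi(g_l)<\inf_{\K_0}\Phi$. At each point $p$, the list $(b_i(p))_i$ is a permutation of $(g_l(p))_l$. Hence $\sum_i\Phi(b_i)=\sum_l\Phi(g_l)<L\inf_{\K_0}\Phi$, which is impossible when all $b_i\in\K_0$.

(b) Fix a deterministic oracle for $\K_0$. Its answer to a query that does not expose $j$ is also legal for $\K_j$. Let the oracle for $\K_j$ give that answer on such queries, and any legal answer on the others. Run the tester against both oracles with the same randomness. The runs agree unless the run against $\K_0$ exposes $j$, so this event has probability at least $1/3$. Averaging over $j$ shows that a tester with $q$ calls has $q\mu\ge1/3$.
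\end{proof}

\subsection{The Hard Distribution}

Recall that $\eps=\alpha-\beta$. Set
\[
A=\alpha+\eps,\qquad\theta=\sqrt{3A/2},\qquad L=\lceil2\alpha/\beta\rceil,\qquad W(t)=\bigl(A-\tfrac23t^2\bigr)_+.
\]
Since $A<2\alpha\le1/100$, we have $\theta<1/8$. Choose $n\ge1/(24\sqrt\eps)$ thresholds $v_1,\dots,v_n\in[3/8,5/8]$, spaced $6\sqrt\eps$ apart. We will see that $W(v-v_j)$ bounds the profit of the $j$th candidate at threshold $v$.

At most one $v_j$ is at distance less than $3\sqrt\eps$ from a given $v$. So any $L$ distinct indices $j_l$ satisfy
\begin{equation}\label{eq:average}
\frac1L\sum_lW(v-v_{j_l})\le\beta_0:=\frac{A+(L-1)(A-6\eps)_+}{L}.
\end{equation}
If $A>6\eps$, then $\beta_0\le A-3\eps<\beta$. Otherwise $\beta_0=A/L<\beta$. We may therefore fix $\zeta>0$ with $12L\zeta\le\beta-\beta_0$ and $2L\zeta<\eps$.

\paragraph{A continuous model.} Let $x$, $u$ and $\chi$ be independent and uniform on $[1/4,3/4]$, $[-\theta,\theta]$ and $\Z_L$. We think of $x$ as the prediction, $x+u$ as the true probability, and $\chi$ as a color. For $v,v'\in[0,1]$, define
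\[
e_{v,v'}(x,u)=\bigl(\one[x+u\ge v']-\one[x\ge v]\bigr)(x+u-v),\qquad\bar e_{v,v'}(x)=\E_u\,e_{v,v'}(x,u).
\]

\begin{lemma}\label{lem:profile}
We have $\E_x(\bar e_{v,v'}(x))_+\le W(v-v')/2$. Moreover, $\E_x\bar e_{v_j,v_j}(x)=A/2$ for every $j$, and $\bar e_{v,v'}\le0$ for $v'\in\{0,1\}$.
\end{lemma}
\begin{proof}
Put $r=x-v$ and $t=v'-v$. If $|r-t|>\theta$, then $\one[x+u\ge v']$ does not depend on $u$. In that case $\bar e_{v,v'}(x)$ is $-r_+$ or $r-r_+$, and is nonpositive. This covers $v'\in\{0,1\}$. If $|r-t|\le\theta$, then
\[
\bar e_{v,v'}(x)=\frac{(r+\theta)^2-t^2}{4\theta}-r_+=\frac{(\theta-|r|)^2-t^2}{4\theta}.
\]
This is nonpositive when $|r|>\theta$, because then $|t|\ge|r|-\theta$. In all cases,
\[
\bar e_{v,v'}(x)\le\frac{(\theta-|r|)_+^2}{4\theta}\Bigl(1-\frac{t^2}{\theta^2}\Bigr)_+,
\]
with equality when $t=0$. The first factor has integral $\theta^2/6=A/4$ over $r\in\R$. The density of $x$ equals $2$ on $[1/4,3/4]$, and this interval contains each $[v_j-\theta,v_j+\theta]$. The claims follow.
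\end{proof}

\paragraph{Discretization.} Draw $N\ge1/\zeta$ independent copies of $(x,u,\chi)$, and let $X$ be the set of first coordinates. For large $N$, the following properties hold with positive probability, and we fix a draw that has them.
\begin{itemize}
\item {\bf (Distinct differences)} The $N$ points are distinct, and for each $t\ne0$ at most one $x\in X$ has $x+t\in X$. This holds almost surely.
\item {\bf (Uniformity)} For every interval $I$, color $l$ and $v,v'\in[0,1]$, the sample average of $\one[x\in I]\one[\chi=l]\,e_{v,v'}(x,u)$ is within $\zeta$ of its expectation. This follows from the uniform law of large numbers, since these functions are bounded products and differences of members of VC classes \cite{vdVW96}.
\end{itemize}
For $x\in X$, write $\chi(x)$ for its color and $\eta(x)=x+u\in(0,1)$. Under $J$, the prediction $p$ is uniform on $X$, and $\E[y|p]=\eta(p)$. The $j$th \emph{candidate} is
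\[
h_j(p)=\one[p\in X\text{ and }\eta(p)\ge v_j].
\]
Uniformity and Lemma~\ref{lem:profile} give
\begin{equation}\label{eq:no}
2\Gamma_{v_j}(h_j)\ge A-2L\zeta>\alpha.
\end{equation}

Call $f:X\to\{0,1\}$ a \emph{$j$-patchwork} if $[0,1]$ splits into at most five intervals, on each of which $f$ equals $0$, $1$ or $h_j$. On $X$, these three functions are $\one[\eta\ge v']$ for $v'=1$, $0$ and $v_j$. Applying uniformity on each interval and then Lemma~\ref{lem:profile}, we get, for every color $l$ and every $v$,
\begin{equation}\label{eq:patch}
2\,\E\bigl[\one[\chi(p)=l]\,(f(p)-\one[p\ge v])(y-v)\bigr]\le\frac{W(v-v_j)}{L}+10\zeta.
\end{equation}
If $f$ uses only the constants, the term involving $W$ can be dropped.

\subsection{The Hard Classes}

Let $\Pi$ consist of the maps $p\mapsto[p+s]_a^b$ with $s\in\R$ and $0\le a\le b\le1$. We call $s$ the \emph{shift}. The set $\Pi$ contains the identity and is closed under composition. For a family $\mathcal F$ of post-processings, let
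\[
\langle\mathcal F\rangle=\{\pi'\circ f\circ\pi:\ f\in\mathcal F,\ \pi,\pi'\in\Pi\}.
\]
This class is valid whenever $\mathcal F$ contains the identity. Put $\G_j=\langle\{h_j\}\rangle$.

Take any distinct indices $(j_l)_{l\in\Z_L}$ and any functions $g_l=\pi_l'\circ h_{j_l}\circ\pi_l$, where $\pi_l$ has shift $s_l$. Define $\sigma(p)=\chi(p+s_l)$ for the first $l$ in $0,\dots,L-1$ with $p+s_l\in X$, and $\sigma(p)=0$ if there is no such $l$. Let $\mathcal B$ be the set of all crossovers that arise in this way, and let $\K_0=\langle\mathcal B\cup\{\mathrm{id}\}\rangle$. Then $\K_0$ and each $\K_j=\K_0\cup\G_j$ are valid, and every tuple of $L$ distinct indices is hidden.

\begin{lemma}[The Background Is Harmless]\label{lem:harmless}
$\cdl_{\K_0}(J)\le\beta$.
\end{lemma}
\begin{proof}
Fix $v$ and a member $c$ of the threshold class of $\K_0$. If $c$ comes from the identity, it is a ray, and \eqref{eq:patch} gives $2\Gamma_v(c)\le10L\zeta\le\beta$. Otherwise
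\[
c(p)=\tau\bigl(b_i([p+s]_a^b)\bigr),
\]
where $\tau:[0,1]\to\{0,1\}$ is nondecreasing and $b_i$ is a crossover of functions $g_l$ as above. Let $I=\{p:a\le p+s\le b\}$. The function $c$ is constant on each side of $I$. On $I$, it equals $\tau(g_{i+\sigma(p+s)}(p+s))$.

Put $t_l=s+s_l$. Call $x\in X$ \emph{exceptional} if $x+t_l\in X$ for some $l$ with $t_l\ne0$. Because differences are distinct, at most $L$ points are exceptional. Changing $c$ on these points changes $2\Gamma_v(c)$ by at most $2L/N\le2L\zeta$.

For each $l$, the clipping in $\pi_l$ splits $I$ into at most three intervals. On the outer two, $\tau(g_l(x+s))$ is constant. On the middle one, it is a nondecreasing function of the bit $h_{j_l}(x+t_l)$. At a non-exceptional $x$, this bit is $h_{j_l}(x)$ if $t_l=0$, and is $0$ otherwise. So there is a $j_l$-patchwork $f_l$ that agrees with $c$ outside $I$, and with $\tau(g_l(x+s))$ at the non-exceptional points of $I$. If $t_l\ne0$, then $f_l$ uses only constants.
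\begin{itemize}
\item {\bf (Case 1: all $t_l\ne0$)} Then $\sigma(x+s)=0$ at the non-exceptional points of $I$. Thus $c=f_i$ away from the exceptional points. Summing \eqref{eq:patch} over the colors gives $2\Gamma_v(c)\le12L\zeta\le\beta$.
\item {\bf (Case 2: some $t_l=0$)} Then $\sigma(x+s)=\chi(x)$ at the non-exceptional points of $I$. Thus $c(x)=f_{i+\chi(x)}(x)$ away from the exceptional points, and each $f_l$ is used on exactly one color. By \eqref{eq:patch} and \eqref{eq:average},
\[
2\Gamma_v(c)\le\frac1L\sum_lW(v-v_{j_l})+12L\zeta\le\beta.
\]
\end{itemize}
The lemma now follows from \eqref{eq:gamma}.
\end{proof}

\begin{lemma}[Dimension]\label{lem:dim}
Each of $\K_0,\dots,\K_n$ has dimension $O(L\log L)$.
\end{lemma}
\begin{proof}
Fix a set $Z$ of $m\ge2$ points, and let $c$ come from a crossover, with the notation of the previous proof. The restriction of $c$ to $Z$ is determined by the following data.
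\begin{enumerate}
\item The index $i$, and the way in which the $2L+2$ clipping endpoints divide $Z$. There are at most $L(m+1)^{2L+2}$ choices.
\item The two values of $c$ outside $I$ and, for each $l$, the two outer constants and the bits $\tau(\pi_l'(0))$ and $\tau(\pi_l'(1))$. There are $2^{4L+2}$ choices.
\item For each $l$, the set of $z\in Z$ with $z+t_l\in X$, along with $\chi(z+t_l)$ and $h_{j_l}(z+t_l)$ for those $z$.
\end{enumerate}
Consider the third item for one $l$. If at most one point of $Z$ lands in $X$, there are at most $1+2Lm$ choices. If two points land in $X$, their difference identifies their images, and hence identifies $t_l$. So at most $m^2$ shifts are of this kind. Each admits at most $m+1$ choices, because the sets $\{h_j=1\}$ are nested.

In total there are $(Lm)^{O(L)}$ restrictions. The same count covers $\G_j$, by taking all $g_l$ equal, and rays add at most $m+1$ more. If $Z$ is shattered, then $2^m\le(Lm)^{O(L)}$, so $m=O(L\log L)$.
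\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}, Lower Bound]
By Lemma~\ref{lem:dim}, the classes have the stated dimension. Lemma~\ref{lem:harmless} and \eqref{eq:no} give $\cdl_{\K_0}(J)\le\beta$ and $\cdl_{\K_j}(J)>\alpha$ for $j\ge1$. By Lemma~\ref{lem:hide}(a), each query exposes at most $L-1$ candidates. By Lemma~\ref{lem:hide}(b), the number of calls is at least
\[
\frac{n}{3(L-1)}\ge\frac1{24\sqrt\eps}\cdot\frac{\beta}{6\alpha}.\qedhere
\]
\end{proof}

\section{An Exponential Lower Bound for Three or More Labels}\label{sec:multi}

In this section we prove Theorem~\ref{thm:multi}. Fix $k\ge3$; all implicit constants may depend on $k$. We identify the labels with the basis vectors $e_1,\dots,e_k$, and write $|\cdot|$ for the Euclidean norm. Interiors, boundaries and gradients are taken within the affine hull of $\Delta_k$.

For $\ell\in\Ls$, let $\ell(p,q)=\sum_jq_j\ell(p,e_j)$, and define the \emph{potential}
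\[
\psi(q)=-\ell(q,q)=\max_p\bigl(-\ell(p,q)\bigr).
\]
It is a supremum of $\sqrt k$-Lipschitz affine functions, so it is convex and $\sqrt k$-Lipschitz. The best post-processing for a partition $h$ predicts the mean label in each bin. Therefore, for the binning class $\K$ of a family $\mathcal H$,
\begin{equation}\label{eq:val}
\cdl_\K(J)=\sup_{\ell\in\Ls}\Bigl(\E\,\ell(p,y)+\sup_{h\in\mathcal H}\Val_\psi(h)\Bigr),\qquad\Val_\psi(h)=\E\,\psi\bigl(\E[y|h(p)]\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, Upper Bound]
Adding a constant to a loss changes nothing, so we may assume that the potentials are uniformly bounded. Bronshtein's theorem \cite{Bro76} states that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\R^{k-1}$ have a $\gamma$-net in the supremum norm of size $\exp(O(\gamma^{-(k-1)/2}))$. Potentials extend to such functions, so they have a net of this size that consists of potentials.

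Make one call with tolerance $\gamma$ for each loss in the net. The quantity $\sup_h\Val_\psi(h)$ is $1$-Lipschitz in $\psi$, so we now know it within $2\gamma$ for every loss. The other term in \eqref{eq:val} depends only on $J$ and $\ell$. Taking $\gamma=(\alpha-\beta)/5$ gives the tester.
\end{proof}

\subsection{A Volume Inequality for Proper Losses}

Let $R=\Delta_k-(1/k,\dots,1/k)$ be the simplex centered at the origin. It lies in the unit ball. For small $\delta>0$, choose $n=\Theta(\delta^{-(k-1)})$ points $z_1,\dots,z_n$ at pairwise distance at least $(k+2)\delta$, such that the \emph{cells} $R_i=z_i+\delta R$ lie in the interior of $\Delta_k$.

Put $w=1/(k(k-1))$. We use four distributions on $R_i$, each with mean $z_i$:
\begin{itemize}
\item $Z_i$ is the point mass at $z_i$;
\item $V_i$ is uniform on the $k$ vertices of $R_i$;
\item $M_i$ is uniform on the centroids of the $k$ facets of $R_i$;
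\item $P_i=(1-w)V_i+wZ_i$.
\end{itemize}
We write $V_i\psi$ for the mean of $\psi$ under $V_i$, and similarly for the others. Our predictor will behave like $P_i$, and a candidate will replace it with $M_i$ or $Z_i$. The next lemma limits the total benefit of switching to $M_i$.

\begin{lemma}[Volume Inequality]\label{lem:volume}
Let $\psi$ be convex and $\sqrt k$-Lipschitz on $\Delta_k$, and let $a_i=((M_i-P_i)\psi)_+$. Then
\[
(Z_i-P_i)\psi\le-a_i\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i=1}^na_i^{k-1}\le\delta^{k-1}.
\]
\end{lemma}
\begin{proof}
By convexity, $(V_i-Z_i)\psi$ and $(V_i-M_i)\psi$ are nonnegative. We also have
\begin{equation}\label{eq:identity}
M_i-P_i=w(V_i-Z_i)-(V_i-M_i).
\end{equation}
Hence $a_i\le w(V_i-Z_i)\psi\le(1-w)(V_i-Z_i)\psi=(P_i-Z_i)\psi$, which is the first claim.

Now fix $i$ with $a_i>0$. Let $\lambda_i$ be the affine function that agrees with $\psi$ at the vertices of $R_i$. Then $u=\lambda_i-\psi$ is concave and nonnegative on $R_i$. Its value at $z_i$ is $(V_i-Z_i)\psi$, and its values at the facet centroids sum to $k(V_i-M_i)\psi$.

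Let $x$ lie on a facet with centroid $m$. The facet has $k-1$ vertices, so $m=\frac1{k-1}x+\frac{k-2}{k-1}x'$ for some $x'$ on the same facet. It follows that $u(x)\le(k-1)u(m)\le(V_i-M_i)\psi/w$. By \eqref{eq:identity},
\[
u(z_i)-u(x)\ge a_i/w\qquad\text{for all }x\in\partial R_i.
\]

Let $B_i$ be the open $(k-1)$-dimensional ball with center $\nabla\lambda_i$ and radius $a_i/(w\delta)$. Every boundary point of $R_i$ is within $\delta$ of $z_i$. So for $g\in B_i$, the convex function $\psi-\langle g,\cdot\rangle$ is strictly larger on all of $\partial R_i$ than at $z_i$. All of its minimizers over $\Delta_k$ therefore lie in the interior of $R_i$.

This has two consequences. First, the balls $B_i$ are disjoint, because the cells are. Second, each $g\in B_i$ is a subgradient of $\psi$ at an interior point, so $|g|\le\sqrt k$. Comparing volumes gives $\sum_i(a_i/(w\delta))^{k-1}\le(\sqrt k)^{k-1}$. Since $w\sqrt k\le1$, the second claim follows.
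\end{proof}

For $s\in\{\pm1\}^n$, define
\[
\Gain_s(\psi)=\frac1n\sum_{i:s_i=1}(M_i-P_i)\psi+\frac1n\sum_{i:s_i=-1}(Z_i-P_i)\psi.
\]
Lemma~\ref{lem:volume} gives, for a constant $C$,
\begin{equation}\label{eq:l2}
\Gain_s(\psi)\le\frac{\langle s,a\rangle}{n},\qquad
\frac{|a|}{\sqrt n}\le\Bigl(\frac1n\sum_ia_i^{k-1}\Bigr)^{1/(k-1)}\le C\delta^2.
\end{equation}
The comparison of means in \eqref{eq:l2} needs $k-1\ge2$, and it is the step that fails for binary labels. We next show that each sign vector has its own loss that attains the order $\delta^2$.

\begin{lemma}[A Loss for Each Sign Vector]\label{lem:witness}
There is a constant $c>0$ such that, for every $s$ with $\sum_is_i\ge0$, some loss in $\Ls$ is $1$-Lipschitz in $p$ and has a potential with $\Gain_s(\psi)\ge2c\delta^2$.
\end{lemma}
\begin{proof}
For $x$ with coordinate sum zero, let $\|x\|_R=\max_j(-kx_j)$. This function is convex, nonnegative and $k$-Lipschitz. It vanishes at $0$ and equals $1$ on $\partial R$. On the affine hull of $\Delta_k$, define
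\[
\omega_i(x)=\one[s_i=1]\,\delta\|x-z_i\|_R-|x-z_i|^2,\qquad\omega=\max\{-\delta^2,\omega_1,\dots,\omega_n\},
\]
and let $\phi(x)=|x|^2+\omega(x)$. Since $|x|^2-|x-z_i|^2$ is affine, $\phi$ is a maximum of convex functions.

We have $\omega_i\ge-\delta^2$ on $R_i$, and $\omega_i\le-\delta^2$ at distance $(k+1)\delta$ or more from $z_i$. Thus $\omega$ is $O(\delta)$-Lipschitz, and $\omega=\omega_i$ on $R_i$. If $s_i=-1$, then $\phi$ is affine on $R_i$, so $(Z_i-P_i)\phi=0$. If $s_i=1$, then on $R_i$ the function $\phi$ is affine plus a term that equals $0$ at $z_i$ and $\delta^2$ on $\partial R_i$, so $(M_i-P_i)\phi=w\delta^2$. Altogether, $\Gain_s(\phi)\ge w\delta^2/2$.

Convolve $\phi$ with a fixed smooth symmetric probability kernel, rescaled to radius $\nu\delta$ with $\nu\le1$. The result is smooth and convex, and it differs from $\phi$ by $O(\nu\delta^2)$. On $\Delta_k$, its gradient is $O(1)$ and its Hessian is $O(1/\nu)$. For a small enough constant $\nu$, its gain is still at least $w\delta^2/4$. Let $\psi$ be a small constant multiple of this function, and put
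\[
\ell(p,y)=-\psi(p)-\langle\nabla\psi(p),y-p\rangle.
\]
This loss is proper and has potential $\psi$. The gradient bound puts it in $\Ls$. The Hessian bound makes it $1$-Lipschitz, because $\nabla_p\ell(p,y)=-\nabla^2\psi(p)(y-p)$.
\end{proof}

\subsection{The Hard Distribution and Classes}

With the constants $c$ and $C$ above, set
\[
\delta=\sqrt{\alpha/c},\qquad\rho=\frac{\beta}{2C\delta^2}=\Theta(\beta/\alpha),\qquad L=\lceil\rho^{-2}\rceil.
\]

\paragraph{The distribution.} Draw a cell $i$ and a color $\chi\in\Z_L$ uniformly and independently, and draw a label $y$ with mean $z_i$. Given these, draw two independent signals $x$ and $m$ with
\[
\Pr[x\mid i,y]=P_i(x)\frac{\langle x,y\rangle}{\langle z_i,y\rangle},\qquad
\Pr[m\mid i,y]=M_i(m)\frac{\langle m,y\rangle}{\langle z_i,y\rangle}.
\]
These probabilities sum to one because $P_i$ and $M_i$ have mean $z_i$. Given $i$, the signals have laws $P_i$ and $M_i$. Bayes' rule gives $\E[y|i,x]=x$ and $\E[y|i,m]=m$.

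Let $\eta=\E[y|i,x,m]$, whose $j$th coordinate is proportional to $x_jm_j/z_{i,j}$. All these coordinates are positive and $m\ne z_i$, so $\eta\ne x$. We can therefore choose numbers $t=t(i,\chi,x,m)\in(0,\delta^3)$ so that the predictions
\[
p=(1-t)x+t\eta
\]
are distinct for distinct tuples $(i,\chi,x,m)$. Let $J$ be the law of $(p,y)$. It has $O(nL)$ atoms. The prediction is very close to $x$, but it determines the whole tuple.

\begin{lemma}\label{lem:base}
Every $\ell\in\Ls$ satisfies $\E\,\ell(p,y)\le-\frac1n\sum_iP_i\psi$. If $\ell$ is $1$-Lipschitz in $p$, the two sides differ by at most $2\delta^3$.
\end{lemma}
\begin{proof}
The right side equals $\E\,\ell(x,y)$, and $|p-x|\le2\delta^3$. This gives the second claim. For the first, properness yields
\[
0\ge\ell(p,p)-\ell(x,p)=(1-t)\bigl(\ell(p,x)-\ell(x,x)\bigr)+t\bigl(\ell(p,\eta)-\ell(x,\eta)\bigr).
\]
The first difference on the right is nonnegative, again by properness. Hence $\ell(p,\eta)\le\ell(x,\eta)$, and we take expectations.
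\end{proof}

\paragraph{The classes.} For $s\in\{\pm1\}^n$, let $h_s$ be the partition that assigns $p$ to the bin $(i,m)$ if $s_i=1$, and to the bin $i$ if $s_i=-1$. Points outside the support of $J$ go to one extra bin and receive color $0$. The mean labels in the bins $(i,m)$ and $i$ are $m$ and $z_i$. Therefore
\begin{equation}\label{eq:gainval}
\Val_\psi(h_s)-\frac1n\sum_iP_i\psi=\Gain_s(\psi).
\end{equation}
Let $\G_s$ be the binning class of $\{h_s\}$. The candidates are the vectors $s$ with $\sum_is_i\ge0$, which make up at least half of the cube.

Call a tuple $(s^l)_{l\in\Z_L}$ of sign vectors, with repetitions allowed, \emph{balanced} if its average has norm at most $2\rho\sqrt n$. To each balanced tuple, associate the partition
\[
h(p)=\bigl(\chi(p),\,h_{s^{\chi(p)}}(p)\bigr).
\]
Let $\K_0$ be the binning class of all these partitions. Then each $\K_s=\K_0\cup\G_s$ is also a binning class. Cyclic shifts of a balanced tuple are balanced, so the choice $\sigma=\chi$ shows that every balanced tuple of candidates is hidden.

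\begin{lemma}[Balanced Tuples]\label{lem:balanced}
Every set $U\subseteq\{\pm1\}^n$ with $|U|>2^ne^{-\rho^2n/2}$ contains a balanced tuple.
\end{lemma}
\begin{proof}
Let $\bar s$ be the point of least norm in the convex hull of $U$. If $|\bar s|>\rho\sqrt n$, then every $s\in U$ satisfies $\langle s,\bar s/|\bar s|\rangle>\rho\sqrt n$. By Hoeffding's inequality, at most $2^ne^{-\rho^2n/2}$ sign vectors do so. Hence $|\bar s|\le\rho\sqrt n$.

We finish with Maurey's sampling argument \cite{Pis81}. Draw $L$ independent elements of $U$ from a distribution with mean $\bar s$. The expected squared norm of their average is at most $|\bar s|^2+n/L\le2\rho^2n$, so some outcome is balanced.
\end{proof}

Taking $U$ to be the whole cube shows in particular that $\K_0$ is nonempty.

\begin{proof}[Proof of Theorem~\ref{thm:multi}, Lower Bound]
Let $h$ be the partition associated with a balanced tuple $(s^l)$, and let $\bar s$ be the average of the tuple. The color is independent of $(i,m,y)$, so $\Val_\psi(h)$ is the average of the values $\Val_\psi(h_{s^l})$. For every $\ell\in\Ls$, Lemma~\ref{lem:base}, \eqref{eq:gainval} and \eqref{eq:l2} give
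\[
\E\,\ell(p,y)+\Val_\psi(h)\le\frac1L\sum_l\Gain_{s^l}(\psi)\le\frac{\langle\bar s,a\rangle}{n}\le2\rho\cdot C\delta^2=\beta.
\]
By \eqref{eq:val}, $\cdl_{\K_0}(J)\le\beta$.

For a candidate $s$, use the Lipschitz loss from Lemma~\ref{lem:witness}. When $\alpha$ is small enough, Lemma~\ref{lem:base} and \eqref{eq:gainval} give
\[
\cdl_{\K_s}(J)\ge2c\delta^2-2\delta^3>c\delta^2=\alpha.
\]
Both conclusions remain true when only $1$-Lipschitz losses are allowed.

By Lemma~\ref{lem:hide}(a), the set of candidates exposed by a query contains no balanced tuple. By Lemma~\ref{lem:balanced}, it is at most a $2e^{-\rho^2n/2}$ fraction of all candidates. Lemma~\ref{lem:hide}(b) now shows that the number of calls is at least
\[
\tfrac16\,e^{\rho^2n/2}=\tfrac16\exp\Bigl(\Omega\bigl((\beta/\alpha)^2\alpha^{-(k-1)/2}\bigr)\Bigr).\qedhere
\]
\end{proof}

\end{document}
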